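\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Einv}{E^{\mathrm{inv}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
The Price of Commutativity in Model Reduction of\\ Self-Adjoint Semistable Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A model reduction that commutes with the generator can only use poles of the original system. We study how much $\Ht$-accuracy this costs for semistable systems whose generator is self-adjoint with compact resolvent. The benchmark is the best model with $r$ freely chosen stable states. For a single-input single-output system whose residues change sign $\kappa$ times, we show that $2r+\kappa$ positively reweighted decaying modes are at least as accurate as the benchmark. With one mode fewer, commuting reductions cannot guarantee any constant factor. For $m$ collocated inputs and outputs, the threshold for a bounded error ratio is exactly $(m+1)r$ modes, and $(10m+2)r$ modes always match the benchmark.
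\end{abstract}

\section{Introduction}

This article concerns the invariant model reductions of Ziemann and Zhou \cite{zz}, in which the reduction map $\pi$ intertwines the original and reduced generators, $\pi A=\hat A\pi$. Such reductions preserve semistability and approximate controllability, their states are exact functions of the physical state, and their $\Ht$-error is given by a trace formula in the semistability Gramian. On the other hand, they cannot move any pole. The removal of the commutativity assumption is proposed in \cite{zz} as future work. We ask how much there is to gain by removing it: how many modes does an invariant reduction need in order to be as accurate as the best unconstrained model of order $r$?

Commuting reductions go back to the aggregation method of \cite{aoki}. The optimal reconstruction of the discarded modes is treated in \cite{litz} and the choice of modes in \cite{commault}. More recently, \cite{vmp} finds the best modal truncation by integer programming. These works optimize within a modal class. For free poles, interpolatory optimality conditions are given in \cite{ml,gab} and are extended to infinite-dimensional systems in \cite{tbg}. The closest error guarantees come from other fields. Column subset selection \cite{drvw,gs} compares the reconstruction of the whole state from a few coordinates with the eigenvalue tail of a Gramian. Positive quadrature rules with prescribed admissible nodes are analyzed in \cite{hol,su} in terms of eigenvalue tails and widths. We know of no earlier bound for the input-output error of a modal reduction in terms of the optimal error with free poles.

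We give such bounds for self-adjoint generators with compact resolvent. For scalar systems whose residues have $\kappa$ sign changes, $2r+\kappa$ decaying modes with positive weights lose nothing against the best model with $r$ stable states (Theorem \ref{thm:siso}). For $m$ collocated inputs and outputs, $(m+1)r$ modes lose at most a factor $\sqrt{mr+2}$ and $(10m+2)r$ modes lose nothing (Theorem \ref{thm:mimo}). The counts $2r+\kappa$ and $(m+1)r$ are exact, since one mode fewer makes the worst-case ratio infinite (Theorem \ref{thm:sharp}). None of the bounds depends on the location or separation of the eigenvalues.

\section{Problem Setting}

Let $\Sigma(A,B,C)$ be the system
\begin{align}
\dot x=Ax+Bu,\qquad y=Cx \tag{$\Sigma$}
\end{align}
on a real separable Hilbert space $X$, possibly of finite dimension. Throughout, $A$ is self-adjoint and nonpositive with compact resolvent, and $B:\R^m\to X$ and $C:X\to\R^m$ are bounded. The semigroup $S(t)$ is then exponentially semistable, and its limit $S_\infty$ is the orthogonal projection onto $\ker A$. We call $\Sigma$ \emph{collocated} if $C=B^*$ and \emph{scalar} if $m=1$.

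Fix an orthonormal basis $(\phi_j)$ of $(\ker A)^\perp$ with $A\phi_j=-\lambda_j\phi_j$ and $0<\lambda_1\le\lambda_2\le\cdots$. Put $b_j=B^*\phi_j$ and $c_j=C\phi_j$. The decaying part $C(S(t)-S_\infty)B$ of the impulse response has the Laplace transform
\begin{align*}
G=\sum_j g_j,\qquad g_j(s)=\frac{c_jb_j^T}{s+\lambda_j}.
\end{align*}
We write $\Ht$ for the real Hilbert space of Laplace transforms of functions in $L^2(0,\infty;\R^{m\times m})$, with the Frobenius norm on matrices. The series converges absolutely in $\Ht$. For a real matrix $R$ and $\lambda>0$ we have
\begin{align}
\label{eq:rep}
\Big\langle M,\frac{R}{s+\lambda}\Big\rangle=\tr\big(R^TM(\lambda)\big),\qquad M\in\Ht .
\end{align}

For a scalar system we choose the basis so that $b_j\neq0$ for at most one vector of each eigenspace, and we omit the zero terms of $G$. Then $g_j=\rho_j/(s+\lambda_j)$ with $\rho_j\ne0$ and strictly increasing $\lambda_j$. We denote by $\kappa$ the number of sign changes in $(\rho_j)$. Collocated scalar systems have $\kappa=0$.

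\begin{definition}[\cite{zz}]
An invariant model reduction consists of a bounded surjection $\pi:X\to V$, a bounded map $\sigma:V\to X$ and an operator $\hat A$ with $\hat A\pi=\pi A$ on $D(A)$. The reduced system is $\hat\Sigma(\hat A,\pi B,C\sigma)$.
\end{definition}

We take $V$ finite-dimensional and, as in the error formula of \cite{zz}, require $\sigma\pi=I$ on $\ker A$. The \emph{number of modes} of the reduction is $\dim V-\dim\ker A$. The reduced impulse response is $C\sigma\pi S(t)B$, so
\begin{align}
\label{eq:err}
\|\Sigma-\hat\Sigma\|_{\Ht}=\Big\|\sum_j\frac{(c_j-C\sigma\pi\phi_j)b_j^T}{s+\lambda_j}\Big\|.
\end{align}
Expanding the square gives the trace formula of \cite{zz}, because the semistability Gramian has the entries $b_i^Tb_j/(\lambda_i+\lambda_j)$. Our upper bounds need only the following special reductions.

\begin{definition}
Let $w_j\ge0$, with finitely many $w_j$ nonzero. The weighted truncation with weights $w$ is given by
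\begin{align*}
\pi=S_\infty+\sum_j\sqrt{w_j}\,\langle\cdot,\phi_j\rangle\phi_j,
\end{align*}
with $V=\pi X$, $\sigma=\pi|_V$ and $\hat A=A|_V$.
\end{definition}

Its error is $\|G-\sum_jw_jg_j\|$. The reduced generator is again self-adjoint and semistable, and collocation is preserved since $\sigma=\pi^*$.

Let $\Einv_k$ and $E_k^+$ be the infimal errors of invariant reductions and of weighted truncations with at most $k$ modes. The benchmark is
\begin{align*}
E_r=\inf_{\hat G\in\mathcal R_r}\|G-\hat G\|,\qquad r\ge1,
\end{align*}
where $\mathcal R_r$ consists of all real, stable, strictly proper rational matrices of McMillan degree at most $r$. No symmetry is imposed on $\hat G$, and its poles may be complex or repeated. Every finite-dimensional model with finite error must also reproduce the constant term $CS_\infty B$. The equilibrium states that do so are not counted on either side. Clearly $E_k\le\Einv_k\le E_k^+$, and we seek inequalities in the other direction.

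\begin{lemma}
\label{lem:finite}
If $E_k^+\le\gamma E_r$ holds for every partial sum of $G$, then it holds for $G$. If $\Sigma$ is collocated, or scalar with $\kappa<\infty$, then the infimum $E_k^+$ is attained.
\end{lemma}

\begin{proof}
Let $G_n$ be the $n$th partial sum and $\delta_n=\|G-G_n\|$. The first claim follows from
\begin{align*}
E_k^+(G)\le E_k^+(G_n)+\delta_n\le\gamma(E_r(G)+\delta_n)+\delta_n.
\end{align*}

For the second, take a minimizing sequence in which each of the $k$ indices is either constant or tends to infinity. Split its members accordingly as $P_l+Q_l$, where $P_l$ lies in a fixed finitely generated cone. Under either hypothesis $\langle g_i,g_j\rangle\ge0$ for large $i,j$, so eventually each term of $Q_l$ has norm at most $\|Q_l\|$. Moreover $\sqrt{2\lambda}/(s+\lambda)\to0$ weakly as $\lambda\to\infty$. Since $G-P_l$ stays in a finite-dimensional space, we get
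$|\langle G-P_l,Q_l\rangle|\le o(1)\|G-P_l\|\|Q_l\|$, and therefore
\begin{align*}
\|G-P_l-Q_l\|^2\ge(1-o(1))\|G-P_l\|^2.
\end{align*}
The point of the closed cone nearest to $G$ is thus a minimizer.
\end{proof}

In the proofs of the upper bounds we may therefore assume that $G$ has a finite number $n$ of terms.

\section{Pole Exchange}

We first recall the error of approximation with prescribed poles, see \cite{walsh}. Let $Z$ be a finite multiset in the open right half-plane that is closed under conjugation, and put
\begin{align*}
\beta_Z(s)=\prod_{z\in Z}\frac{s-z}{s+z}.
\end{align*}
Let $K(\beta_Z)$ be the space of real strictly proper matrices with common denominator $\prod_{z\in Z}(s+z)$. Multiplication by $\beta_Z$ is an isometry of $\Ht$ whose range is $K(\beta_Z)^\perp$. For a bounded real function $f$ on $(0,\infty)$ we write
\begin{align*}
G[f]=\sum_jf(\lambda_j)g_j .
\end{align*}

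\begin{lemma}
\label{lem:proj}
Let $\beta=\beta_Z$ and let $\Pi_\beta$ be the orthogonal projection onto $K(\beta)$. Then $G-\Pi_\beta G=\beta G[\beta]$. In particular, for $\hat G\in K(\beta)$,
\begin{align*}
\|G-\hat G\|^2=\|\Pi_\beta(G-\hat G)\|^2+\|G[\beta]\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:rep}, $\langle G,\beta M\rangle=\langle G[\beta],M\rangle=\langle\beta G[\beta],\beta M\rangle$ for every $M\in\Ht$.
\end{proof}

In the rest of this section $G$ is scalar with $n$ terms. Replacing $C$ by $-C$ if necessary, we assume $\rho_n>0$. We write $D(Z)=\|G[\beta_Z]\|$ for the least error with poles $-Z$. Unions of multisets add multiplicities.

\begin{definition}
A multiset $Z\subset(0,\infty)$ is \emph{aligned} if $\rho_j\beta_Z(\lambda_j)\ge0$ for every $j$.
\end{definition}

Doubling the poles of an arbitrary model leads to an aligned multiset. Squared Blaschke products are used in a similar way in lower bounds for quadrature \cite{andersson}.

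\begin{lemma}
\label{lem:start}
For every $\hat G\in\mathcal R_r$ there is an aligned $Z_0$ with at most $2r+\kappa$ elements and $D(Z_0)\le\|G-\hat G\|$.
\end{lemma}

\begin{proof}
Let $-Z$ be the multiset of poles of $\hat G$. Let $\Gamma$ contain one point of each interval $(\lambda_j,\lambda_{j+1})$ with $\rho_j\rho_{j+1}<0$, so that $\rho_j\beta_\Gamma(\lambda_j)>0$ for all $j$. Let $Z_0$ consist of $\Gamma$ and two copies of $|z|$ for each $z\in Z$. For $\lambda>0$,
\begin{align*}
\Big|\frac{\lambda-z}{\lambda+z}\Big|^2=\frac{\lambda^2+|z|^2-2\lambda\Re z}{\lambda^2+|z|^2+2\lambda\Re z}\ge\Big(\frac{\lambda-|z|}{\lambda+|z|}\Big)^2 .
\end{align*}
Hence $0\le\rho_j\beta_{Z_0}(\lambda_j)\le\rho_j(\beta_\Gamma\beta_Z^2)(\lambda_j)$. The functions $1/(s+\lambda_j)$ have positive inner products, so $D(Z_0)\le\|G[\beta_\Gamma\beta_Z^2]\|$. Since $\hat G\in K(\beta_\Gamma\beta_Z^2)$, Lemma \ref{lem:proj} bounds the last norm by $\|G-\hat G\|$.
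\end{proof}

The next lemma shows that the points of an aligned multiset can be moved onto the spectrum, one at a time, while the error decreases.

\begin{lemma}
\label{lem:exchange}
Let $Z=Y\cup\{z\}$ be aligned with at most $n$ elements, and put
\begin{align*}
\tau_j=\rho_j\beta_Y(\lambda_j),\qquad\psi(x)=\sqrt{2x}\sum_j\frac{\tau_j}{x+\lambda_j}.
\end{align*}
Then at least one of the following holds:
\begin{enumerate}
\item $z=\lambda_j$ for some $j$ with $\tau_j\psi(z)>0$. In particular $z\notin Y$.
\item There is $\lambda_i\notin Y$ such that $Y\cup\{\lambda_i\}$ is aligned and $D(Y\cup\{\lambda_i\})<D(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x>0$, the orthogonal complement of $K(\beta_Y)$ in $K(\beta_{Y\cup\{x\}})$ is spanned by the unit vector $\sqrt{2x}\,\beta_Y/(s+x)$. Its inner product with $G$ is $\psi(x)$, so
\begin{align}
\label{eq:gain}
D(Y\cup\{x\})^2=D(Y)^2-\psi(x)^2 .
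\end{align}
Since $Y$ has fewer than $n$ elements, some $\tau_j$ is nonzero. Set
\begin{align*}
x_-=\max\{\lambda_j:\tau_j<0\},\quad x_+=\min\{\lambda_j:\tau_j>0\},
\end{align*}
with $x_-=0$ or $x_+=\infty$ if the corresponding set is empty. The multiset $Y\cup\{x\}$ is aligned exactly when $\tau_j(\lambda_j-x)\ge0$ for all $j$, that is, when $x_-\le x\le x_+$. Thus $x_-\le z\le x_+$, and $x_-<x_+$ because the $\lambda_j$ are distinct. For $x_-<x<x_+$,
\begin{align*}
\psi'(x)=\sum_j\frac{\tau_j(\lambda_j-x)}{\sqrt{2x}\,(x+\lambda_j)^2}>0 .
\end{align*}

If $\psi(z)>0$, then some $\tau_j$ is positive and $x_+$ is finite. Either $z=x_+$, which gives 1), or $\psi(x_+)>\psi(z)>0$, which gives 2) by \eqref{eq:gain}. If $\psi(z)<0$, the same argument applies with $x_-$. If $\psi(z)=0$, both signs occur among the $\tau_j$. Then both endpoints are among the $\lambda_j$ outside $Y$. One of them differs from $z$, and $\psi$ is nonzero there, so 2) holds.
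\end{proof}

The passage from one free node to two prescribed ones is familiar from the Markov moment problem \cite{kn}. There the objective is linear. Here the monotonicity of $\psi$ allows the same passage for a quadratic error.

\section{Sparse Weights}

Matrix residues have no sign pattern to exploit, so several inputs call for another argument. In this section $G$ is collocated with $n$ terms, we fix $\hat G\in\mathcal R_r$, and we put
\begin{align*}
\Delta=G-\hat G,\qquad d=(m+1)r .
\end{align*}
We shall split each $g_j$ into a part in a space of dimension at most $d$, which we match exactly, and a remainder that is controlled by $\|\Delta\|$.

Take a minimal realization $\hat G=H(sI-F)^{-1}W$ whose observability Gramian is the identity, so that $F+F^T+H^TH=0$. Let $-z_i$ be the eigenvalues of $F$, and define
\begin{align*}
\Theta(s)=I-H(sI-F)^{-1}H^T,\quad\beta(s)=\prod_i\frac{s-z_i}{s+z_i}.
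\end{align*}
For $\hat G=0$ this means $\Theta=I$ and $\beta=1$. Let $\mathcal S\subset\Ht$ be the subspace of functions with symmetric values, and put
\begin{align*}
\mathcal N=\Theta\mathcal S\Theta^T,\qquad\mathcal T=\mathcal S\ominus\mathcal N .
\end{align*}
We use one standard consequence of the Potapov factorization \cite{potapov}. If a stable square rational matrix $\Psi$ is inner, that is, unitary on the imaginary axis, then its range in the vector-valued Hardy space has codimension equal to the degree of the Blaschke product $\det\Psi$.

\begin{lemma}
\label{lem:split}
The matrix $\Theta$ is inner, $\hat G\perp\mathcal N$, and $\dim\mathcal T\le d$. Moreover $g_j=t_j+a_j$, where $t_j\in\mathcal T$ and
\begin{align*}
a_j=\Theta\,\frac{v_jv_j^T}{s+\lambda_j}\,\Theta^T\in\mathcal N,\qquad v_j=\Theta(\lambda_j)^Tb_j .
\end{align*}
In particular $\langle a_i,a_j\rangle=(v_i^Tv_j)^2/(\lambda_i+\lambda_j)\ge0$.
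\end{lemma}

\begin{proof}
Substituting $H^TH=(sI-F)-(sI+F^T)$ gives
\begin{align*}
\Theta(-s)^TH(sI-F)^{-1}=H(sI+F^T)^{-1}.
\end{align*}
Multiplying on the right by $H^T$, we obtain $\Theta(-s)^T\Theta(s)=I$. Multiplying by $W$ instead, we see that $\Theta(-s)^T\hat G(s)$ is strictly proper with all its poles in the open right half-plane. Hence $\hat G\perp\Theta\Ht$, and $\Theta\Ht$ contains $\mathcal N$. Also
\begin{align*}
\det\Theta(s)=\frac{\det(sI-F-H^TH)}{\det(sI-F)}=\beta(s).
\end{align*}
On symmetric matrices, the map $R\mapsto\Theta(s)R\,\Theta(s)^T$ is unitary for imaginary $s$ and has determinant $(\det\Theta(s))^{m+1}$. It therefore defines an isometry of $\mathcal S$ whose range $\mathcal N$ has codimension $(m+1)\deg\beta\le d$. Finally, for $M\in\mathcal S$, \eqref{eq:rep} gives
\begin{align*}
\langle\Theta M\Theta^T,g_j\rangle=v_j^TM(\lambda_j)v_j=\langle\Theta M\Theta^T,a_j\rangle,
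\end{align*}
so $a_j$ is the projection of $g_j$ onto $\mathcal N$.
\end{proof}

The main estimate bounds a weighted sum of the norms $\|a_j\|$. The term subtracted on its right-hand side is what will allow an error ratio of one.

\begin{lemma}
\label{lem:key}
The number $L=\sum_j(1-\beta(\lambda_j)^2)\|a_j\|$ satisfies
\begin{align*}
L^2\le mr\big(\|\Delta\|^2-\|G[\beta^4]\|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
We build a test function from the real scalar functions of Kautz \cite{kautz},
\begin{align*}
\chi_i=\frac{(s-z_i)(s-\bar z_i)}{(s+z_i)(s+\bar z_i)},\quad
\zeta_i=\frac{\sqrt{2\Re z_i}\,(s+|z_i|)}{(s+z_i)(s+\bar z_i)} .
\end{align*}
Each $\zeta_i$ is a unit vector in $K(\chi_i)$, and $\prod_i\chi_i=\beta^2$. The terms of
\begin{align*}
\zeta=\sum_i\chi_1\cdots\chi_{i-1}\zeta_i
\end{align*}
are thus orthonormal, so $\|\zeta\|^2\le r$ and $\zeta\in K(\beta^2)$. For $\lambda>0$ we have $\chi_i(\lambda)\ge0$, and $\lambda+|z_i|\ge2\sqrt{\lambda\Re z_i}$ gives
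\begin{align*}
\sqrt{2\lambda}\,\zeta_i(\lambda)\ge\frac{4\lambda\Re z_i}{|\lambda+z_i|^2}=1-\chi_i(\lambda).
\end{align*}
Telescoping yields $\sqrt{2\lambda}\,\zeta(\lambda)\ge1-\beta(\lambda)^2$.

Now let $M=\zeta\Theta\Theta^T$. Then $M\in\mathcal N$ and $\|M\|^2\le mr$. Since $M$ is strictly proper with denominator $\prod_i(s+z_i)^4$, it also lies in $K(\beta^4)$. From $\hat G\perp\mathcal N$ and $\|a_j\|=\|v_j\|^2/\sqrt{2\lambda_j}$ we get
\begin{align*}
L&\le\sum_j\zeta(\lambda_j)\|v_j\|^2=\langle G,M\rangle\\
&=\langle\Delta,M\rangle\le\sqrt{mr}\,\|\Pi_{\beta^4}\Delta\| .
\end{align*}
As $\hat G\in K(\beta^4)$, Lemma \ref{lem:proj} finishes the proof.
\end{proof}

It remains to sparsify a sum while keeping $d$ linear constraints exact. The following lemma is a deterministic relative of Maurey's sampling argument \cite{pisier} and of the rounding method of Bansal \cite{bansal}.

\begin{lemma}
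\label{lem:round}
Let $y\in\Ht$, $\theta\in[0,\infty)^n$ and $\ell>\sum_j\theta_j\|a_j\|$, and let $p,q$ be positive integers. There is $w\in[0,\infty)^n$ with at most $d+p+q-1$ nonzero entries such that
\begin{align*}
\Big\|y+\sum_j(\theta_j-w_j)g_j\Big\|^2\le\|y\|^2+\frac{d+1+p}{pq}\,\ell^2 .
\end{align*}
\end{lemma}

\begin{proof}
Choose $\nu_j>\|a_j\|$ with $\sum_j\theta_j\nu_j<\ell$. Put $\eta=\ell/q$, $\gamma=(d+1+p)/p$ and $x_j=\nu_jw_j$. The constraints
\begin{align*}
w\ge0,\quad\sum_j(w_j-\theta_j)t_j=0,\quad\sum_j(w_j-\theta_j)\nu_j=0
\end{align*}
define a compact polytope containing $\theta$. Let $w$ minimize over it the continuous function
\begin{align*}
\Phi(w)=\Big\|y+\sum_j(\theta_j-w_j)a_j\Big\|^2+\gamma\sum_jx_j(\eta-x_j)_+ .
\end{align*}
On the polytope, $a_j$ may be replaced by $g_j$ in the first term. The asserted inequality follows from $\Phi(w)\le\Phi(\theta)\le\|y\|^2+\gamma\eta\ell$.

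Since $\sum_jx_j<q\eta$, at most $q-1$ indices have $x_j\ge\eta$. Suppose that $0<x_j<\eta$ on a set $J$ of $d+1+p$ indices. The perturbations $\xi\in\R^J$ of $x$ that preserve the equality constraints form a subspace of dimension at least $p$. The nonnegative quadratic form $Q(\xi)=\|\sum_{j\in J}\xi_ja_j/\nu_j\|^2$ has trace less than $|J|=\gamma p$. Hence that subspace contains a unit vector with $Q(\xi)<\gamma$. For small $|h|$ the point $x+h\xi$ is feasible, and there $\Phi$ is a quadratic polynomial in $h$ with leading coefficient $Q(\xi)-\gamma<0$. This contradicts minimality, so at most $d+p$ indices have $0<x_j<\eta$.
\end{proof}

\section{Mode Counts and Error Estimates}

We can now compare invariant reductions with unconstrained ones. By Lemma \ref{lem:finite}, each upper bound below is met by an actual weighted truncation.

\begin{theorem}
\label{thm:siso}
Let $A$ be self-adjoint and nonpositive with compact resolvent, and let $\Sigma$ be scalar with $\kappa<\infty$ sign changes in its residues. Then for every $r\ge1$,
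\begin{align*}
E^+_{2r+\kappa}\le E_r .
\end{align*}
In particular, $E_{2r}\le E^+_{2r}\le E_r$ if $\Sigma$ is also collocated.
\end{theorem}

\begin{proof}
Passing to a partial sum does not increase $\kappa$, so by Lemma \ref{lem:finite} we may assume that $G$ has $n$ terms. If $n\le2r+\kappa$ we keep all of them. Otherwise fix $\hat G\in\mathcal R_r$ and start from the multiset $Z_0$ of Lemma \ref{lem:start}. As long as some element fails alternative 1) of Lemma \ref{lem:exchange}, exchange it according to alternative 2). Each exchange strictly decreases $D$, and all points stay in the finite set $Z_0\cup\{\lambda_1,\dots,\lambda_n\}$. The process therefore stops at a multiset $Z$ with $D(Z)\le\|G-\hat G\|$ in which every element satisfies 1).

This $Z$ consists of at most $2r+\kappa$ distinct numbers $\lambda_j$. Hence
\begin{align*}
\Pi_{\beta_Z}G=\sum_{\lambda_j\in Z}w_jg_j
\end{align*}
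with real $w_j$, and this approximation has error $D(Z)$. Fix $z=\lambda_j\in Z$ and let $Y,\tau,\psi$ be as in Lemma \ref{lem:exchange}. The function $\sqrt{2z}\,\beta_Y/(s+z)$ lies in $K(\beta_Z)$ and vanishes on $Y$. Taking its inner product with both sides gives $\psi(z)=w_j\tau_j/\sqrt{2z}$. Since $\tau_j\psi(z)>0$, we have $w_j>0$. Thus $E^+_{2r+\kappa}\le\|G-\hat G\|$, and $\hat G$ was arbitrary.
\end{proof}

\begin{theorem}
\label{thm:mimo}
Let $A$ be self-adjoint and nonpositive with compact resolvent, and let $\Sigma$ be collocated with $m$ inputs. For $r\ge1$ and $d=(m+1)r$ the following hold:
\begin{enumerate}
\item $E^+_d\le\sqrt{mr+2}\;E_r$.
\item $E^+_{d+2q-1}\le(1+d/q)\,E_r$ for every integer $q\ge1$.
\item $E^+_{(10m+2)r}\le E_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat a finite sum and to prove each bound with $\|\Delta\|=\|G-\hat G\|$ in place of $E_r$, for a fixed $\hat G\in\mathcal R_r$. Write $\beta_j=\beta(\lambda_j)\in[-1,1]$. Lemmas \ref{lem:proj} and \ref{lem:key} give $\|G[\beta^2]\|\le\|\Delta\|$ and $L^2\le mr\|\Delta\|^2$.

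For 1) we use a linear program, as in the recombination method of \cite{hol}. Minimize $\sum_jw_j\|a_j\|$ subject to
\begin{align*}
w\ge0,\qquad\sum_jw_jt_j=\sum_j(1-\beta_j^2)t_j .
\end{align*}
The choice $w_j=1-\beta_j^2$ is feasible. A basic optimal solution therefore has value at most $L$, and it has at most $d$ nonzero entries. Its error splits orthogonally as
\begin{align*}
G-\sum_jw_jg_j=\sum_j\beta_j^2t_j+\Big(\sum_ja_j-\sum_jw_ja_j\Big).
\end{align*}
The first sum is the projection of $G[\beta^2]$ onto $\mathcal T$, and $\sum_ja_j$ is the projection of $\Delta$ onto $\mathcal N$. The two sums in parentheses have a nonnegative inner product by Lemma \ref{lem:split}. The squared error is thus at most $2\|\Delta\|^2+L^2\le(mr+2)\|\Delta\|^2$.

For 2), apply Lemma \ref{lem:round} with $y=G[\beta^2]$, $\theta_j=1-\beta_j^2$ and $p=q$. Here $y+\sum_j\theta_jg_j=G$. Letting $\ell\downarrow L$ and using $mr\le d-1$, we find
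\begin{align*}
(E^+_{d+2q-1})^2&\le\Big(1+\frac{(d-1)(d+1+q)}{q^2}\Big)\|\Delta\|^2\\
&\le(1+d/q)^2\|\Delta\|^2 .
\end{align*}

For 3), take $y=G[\beta^4]$ and $\theta_j=1-\beta_j^4\le2(1-\beta_j^2)$, so that every $\ell>2L$ is allowed. With $p=d+1$ and $q=8mr$, the number of modes is at most $2d+8mr=(10m+2)r$. Letting $\ell\downarrow2L$ and applying Lemma \ref{lem:key},
\begin{align*}
(E^+_{(10m+2)r})^2\le\|G[\beta^4]\|^2+\frac{L^2}{mr}\le\|\Delta\|^2 ,
\end{align*}
as claimed.
\end{proof}

By part 2), exceeding $d$ by any fixed fraction already makes the ratio bounded independently of $m$ and $r$. We next show that one cannot go below $2r+\kappa$ or $d$, even with arbitrary $\pi$ and $\sigma$.

\begin{theorem}
\label{thm:sharp}
Fix $m,r\ge1$ and $\kappa\ge0$, and consider finite-dimensional systems with self-adjoint negative definite $A$.
\begin{enumerate}
\item No constant $\gamma$ satisfies $\Einv_{2r+\kappa-1}\le\gamma E_r$ for all scalar systems with $\kappa$ sign changes.
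\item No constant $\gamma$ satisfies $\Einv_{(m+1)r-1}\le\gamma E_r$ for all collocated systems with $m$ inputs.
\item If $E^+_{m+1}\le\gamma E_1$ for all collocated systems with $m$ inputs, then $\gamma\ge\sqrt{m-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\dim X=n$ and that the $\lambda_j$ are distinct. If an invariant reduction has fewer than $n$ modes, then $\ker\pi$ is a nonzero $A$-invariant subspace and so contains some $\phi_j$. The $j$th coefficient in \eqref{eq:err} is then $c_j$. Keeping only the output component along $c_j$, we obtain
\begin{align}
\label{eq:lower}
\Einv_{n-1}\ge\min_j\|c_j\|\dist\big(f_j,\spn\{f_i:i\ne j\}\big),
\end{align}
where $f_j(t)=e^{-\lambda_jt}b_j\in L^2(0,\infty;\R^m)$. Below, $\eps>0$ is small and all expansions are in norm.

For 1), take $n=2r+\kappa$. For $z=1,\dots,r-1$ use the two values $\lambda=z\pm\eps$, each with residue $\eps^\kappa$. In addition use $\lambda=r+\eps x$ for $x\in\Omega=\{-1,1,2,\dots,\kappa+1\}$, with residue
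\begin{align*}
\prod_{x'\in\Omega\setminus\{x\}}\frac{x'}{x'-x}.
\end{align*}
These last residues have the signs $+,+,-,+,\dots$, so there are $\kappa$ sign changes in all. They are the Lagrange weights for evaluation at $0$, which are exact up to degree $\kappa+1$. By Taylor's formula,
\begin{align*}
G=\sum_{z=1}^{r-1}\frac{2\eps^\kappa}{s+z}+\frac1{s+r}+O(\eps^{\kappa+2}),
\end{align*}
so $E_r=O(\eps^{\kappa+2})$. By Lemma \ref{lem:proj}, applied to $g_j$, the $j$th term in \eqref{eq:lower} equals
\begin{align}
\label{eq:dist}
\frac{|\rho_j|}{\sqrt{2\lambda_j}}\prod_{i\ne j}\frac{|\lambda_j-\lambda_i|}{\lambda_j+\lambda_i}.
\end{align}
This is of exact order $\eps^{\kappa+1}$ for every $j$, which proves 1).

For 2) and 3), put $b(x)=(1,x_2,\dots,x_m)^T$ for small $x\in\R^m$, and
\begin{align*}
\mathsf f_z(x)=e^{-(z+2x_1)t}b(x),\qquad\mathsf g_z(x)=\frac{b(x)b(x)^T}{s+z+2x_1}.
\end{align*}
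Choose affinely independent $x^0,\dots,x^m\in\R^m$ with sum zero and distinct first coordinates. The collocated system
\begin{align*}
G=\sum_{z=1}^r\sum_{l=0}^m\mathsf g_z(\eps x^l)=(m+1)\sum_{z=1}^r\mathsf g_z(0)+O(\eps^2)
\end{align*}
has $(m+1)r$ distinct poles, and $E_r=O(\eps^2)$. Up to an error $O(\eps^2\|\alpha\|)$, a combination $\sum_{z,l}\alpha_{zl}\mathsf f_z(\eps x^l)$ equals
\begin{align*}
\sum_z\Big(\mathsf f_z(0)\sum_l\alpha_{zl}+\eps\,\mathsf f_z'(0)\sum_l\alpha_{zl}x^l\Big).
\end{align*}
The functions $\mathsf f_z(0)$ and their first partial derivatives, for $z=1,\dots,r$, are linearly independent. By affine independence of the $x^l$, the combination has norm at least $c\eps\|\alpha\|$ for some $c>0$. Then \eqref{eq:lower} gives $\Einv_{(m+1)r-1}\ge c\eps$, which proves 2).

For 3), fix $0<\delta<1/m$ and consider the $2m$ points and masses
\begin{align*}
x^{i\pm}=R(\pm e_i+\delta\mathbf 1),\qquad\mu_{i\pm}=\frac1{2m}\mp\frac\delta2 .
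\end{align*}
Here $e_i$ are the coordinate vectors, $\mathbf 1$ is their sum, and $R$ is an orthogonal matrix that makes the first coordinates distinct. The masses form a probability vector with mean zero. Let $G=\sum\mu_{i\pm}\mathsf g_1(\eps x^{i\pm})$, and write $M(\nu)=\sum\nu_{i\pm}x^{i\pm}(x^{i\pm})^T$ for any masses $\nu$.

Apply Lemma \ref{lem:split} with $\hat G=\mathsf g_1(0)$, for which $\Theta=I-2e_1e_1^T/(s+1)$. The $\mathcal N$-component of $\mathsf g_1(x)$ is
\begin{align}
\label{eq:normal}
\Theta\,\frac{xx^T}{s+1}\,\Theta^T+O(\|x\|^3).
\end{align}
Thus $\mathsf g_1(0)$ and its $m$ partial derivatives lie in $\mathcal T$. They are independent, so they span $\mathcal T$. Since $G=\mathsf g_1(0)+O(\eps^2)$, its $\mathcal T$-component is $(1+\alpha)\mathsf g_1(0)+\mathsf g_1'(0)\xi$ with $\alpha,\xi=O(\eps^2)$. This differs from $(1+\alpha)\mathsf g_1(\xi)\in\mathcal R_1$ by $O(\eps^4)$, and therefore
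\begin{align*}
E_1\le\eps^2\|M(\mu)\|_F/\sqrt2+O(\eps^3).
\end{align*}

Suppose that $E^+_{m+1}\le\gamma E_1$, and let $\sum\nu^\eps_{i\pm}\mathsf g_1(\eps x^{i\pm})$ attain $E^+_{m+1}$. Its terms have nonnegative inner products, so $\nu^\eps$ stays bounded as $\eps\to0$. Let $\nu\ge0$ be a limit point; it has at most $m+1$ nonzero entries. Since the error is $O(\eps^2)$, a first-order expansion shows that $\nu$ is a probability vector with mean zero. By \eqref{eq:normal},
\begin{align*}
\|M(\nu)-M(\mu)\|_F\le\gamma\|M(\mu)\|_F .
\end{align*}
Mean zero forces $\nu_{i-}=\nu_{i+}+\delta>0$ for every $i$. Hence exactly one $\nu_{i+}$ is nonzero, and it equals $(1-m\delta)/2$. For this $i$ we have $M(\nu)=Re_ie_i^TR^T+O(\delta)$, whereas $M(\mu)=I/m+O(\delta)$. Letting $\delta\to0$ gives $1-1/m\le\gamma^2/m$.
\end{proof}

Self-adjointness cannot be weakened to normality. Let $Q$ be the cyclic shift on $\R^n$, and take $A=-I+\eps Q$ and $B=C^T=e_1$. Then
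\begin{align*}
G=\frac1n\sum_{\omega^n=1}\frac1{s+1-\eps\omega}=\frac1{s+1}+O(\eps^n).
\end{align*}
After complexification, an invariant reduction with fewer than $n$ modes annihilates an eigenvector. The complex form of \eqref{eq:dist} then bounds its error below by a positive multiple of $\eps^{n-1}$. So no fixed number of modes stays within a constant factor of $E_1$ on normal collocated systems.

\subsection{Worked Example for an Insulated Bar}

Let $A$ be the second derivative on $L^2[0,1]$ with Neumann boundary conditions. We heat the left half of the bar and measure its heat content, so that $Bu=u\mathbf 1_{[0,1/2]}$ and $C=B^*$. The kernel of $A$ consists of the constants, and the excited decaying modes have
\begin{align*}
\lambda_j=(2j-1)^2\pi^2,\qquad\rho_j=\frac2{\lambda_j},\qquad\sum_j\rho_j=\frac14 .
\end{align*}
We compare three reductions with $k$ modes, writing $c$ for positive absolute constants.

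First, keep any $k$ modes with their original residues. At least $k$ of the first $2k$ modes are lost, so the error is at least $k\rho_{2k}/\sqrt{2\lambda_{2k}}\ge ck^{-2}$. This applies to the truncation to the slowest modes used in \cite{zz}, and also to an optimal truncation in the sense of \cite{vmp}.

Second, keep the $k$ slowest modes and optimize $\sigma$. The error is $\|G[\beta_Z]\|$ with $Z=\{\lambda_1,\dots,\lambda_k\}$. All $\beta_Z(\lambda_j)$ are nonnegative, and
\begin{align*}
\beta_Z(\lambda_j)\ge1-2k\lambda_k/\lambda_j\ge1/2
\end{align*}
for $j\ge N=\lceil2k^{3/2}\rceil$. The modes $N<j\le2N$ alone give an error of at least $ck^{-3}$.

Third, optimize both the modes and the weights. By Theorem \ref{thm:siso} we may now place poles without regard to the spectrum, and we space them geometrically, following \cite{newman}. Let $Z$ contain $q$ copies of each of $\lambda_1,4\lambda_1,\dots,4^q\lambda_1$. Every $\lambda\in[\lambda_1,4^q\lambda_1]$ is within a factor $2$ of one of these points, so $|\beta_Z(\lambda)|\le3^{-q}$ there. Beyond that interval we use $|\beta_Z|\le1$. Thus $|\beta_Z(\lambda)|/\sqrt\lambda\le2^{-q}/\pi$ for all $\lambda\ge\lambda_1$, and
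\begin{align*}
E^+_{2q(q+1)}\le E_{q(q+1)}\le\sum_j\frac{\rho_j|\beta_Z(\lambda_j)|}{\sqrt{2\lambda_j}}\le\frac{2^{-q}}{4\sqrt2\,\pi}.
\end{align*}
The error is now $O(e^{-c\sqrt k})$. The algebraic rates of the first two reductions are therefore not caused by commutativity.

\subsection{Computational Remarks}

The proofs do not require a globally optimal model. For a scalar system with $n$ known modes, they turn any $\hat G\in\mathcal R_r$ into a weighted truncation that is at least as accurate:
\begin{enumerate}
\item List the modulus of each pole of $\hat G$ twice, and add one point for each sign change.
\item For each listed point in turn, perform the exchange of Lemma \ref{lem:exchange} unless alternative 1) holds.
\item Repeat this sweep until no point moves.
\item Compute the weights $w_j=\sqrt{2\lambda_j}\,\psi(\lambda_j)/\tau_j$, with $Y=Z\setminus\{\lambda_j\}$.
\end{enumerate}

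A sweep takes $O(nk^2)$ arithmetic operations, where $k=2r+\kappa$. A point only ever moves to an unoccupied $\lambda_j$, so after the first sweep the list consists of distinct $\lambda_j$. Projection then already gives an invariant reduction with the promised accuracy, although its weights may have either sign. The later sweeps make the weights positive. Their number is finite, but we have no polynomial bound for it.

\section{Discussion and Conclusion}

For the self-adjoint systems considered here, the condition $\pi A=\hat A\pi$ can be paid for entirely in additional states. A scalar system needs at most $2r+\kappa$ decaying modes to match every model with $r$ stable states, and this count is optimal. A collocated system with $m$ inputs needs, in the worst case, between $(m+1)r$ and $(10m+2)r$ modes. The reduced models are invariant in the sense of \cite{zz} and keep both self-adjointness and collocation.

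For $m\ge2$ we have not determined the exact number of modes that guarantees ratio one. By Theorem \ref{thm:sharp}, weighted truncations need more than $m+1$ modes when $r=1$ and $m\ge3$. The same theorem shows that the factor $\sqrt{mr+2}$ is asymptotically sharp in $m$ for $r=1$, but we do not know whether it must grow with $r$. It would also be interesting to find a multivariable substitute for $\kappa$ that covers non-collocated systems, and to decide whether similar mode counts hold in the $\mathcal H_\infty$-norm.

\begin{thebibliography}{99}

\bibitem{zz}
I.~Ziemann and Y.~Zhou, ``Model reduction of semistable distributed parameter systems,'' arXiv preprint, March 2019.

\bibitem{aoki}
M.~Aoki, ``Control of large-scale dynamic systems by aggregation,'' \emph{IEEE Transactions on Automatic Control}, vol.~13, 1968.

\bibitem{litz}
L.~Litz, ``Ordnungsreduktion linearer Zustandsraummodelle durch Beibehaltung der dominanten Eigenbewegungen,'' \emph{Regelungstechnik}, vol.~27, 1979.

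\bibitem{commault}
C.~Commault, ``Optimal choice of modes for aggregation,'' \emph{Automatica}, vol.~17, 1981.

\bibitem{vmp}
P.~Vuillemin, A.~Maillard, and C.~Poussot-Vassal, ``Optimal modal truncation,'' arXiv:2009.11540, 2020.

\bibitem{ml}
L.~Meier and D.~G. Luenberger, ``Approximation of linear constant systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~12, 1967.

\bibitem{gab}
S.~Gugercin, A.~C. Antoulas, and C.~Beattie, ``$\mathcal H_2$ model reduction for large-scale linear dynamical systems,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~30, 2008.

\bibitem{tbg}
C.~Tilki, T.~Breiten, and S.~Gugercin, ``From interpolation to $\mathcal H_2$ optimality: Model reduction for infinite-dimensional linear control systems,'' arXiv:2604.12862, 2026.

\bibitem{drvw}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang, ``Matrix approximation and projective clustering via volume sampling,'' \emph{Theory of Computing}, vol.~2, 2006.

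\bibitem{gs}
V.~Guruswami and A.~K. Sinop, ``Optimal column-based low-rank matrix reconstruction,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2012.

\bibitem{hol}
S.~Hayakawa, H.~Oberhauser, and T.~Lyons, ``Positively weighted kernel quadrature via subsampling,'' arXiv:2107.09597, 2021.

\bibitem{su}
M.~Sch\"afer and T.~Ullrich, ``Beyond Tchakaloff quadrature: Positive functionals, frames and widths,'' arXiv:2511.15425, 2025.

\bibitem{walsh}
J.~L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.

\bibitem{andersson}
J.-E. Andersson, ``Optimal quadrature of $H^p$ functions,'' \emph{Mathematische Zeitschrift}, vol.~172, 1980.

\bibitem{kn}
M.~G. Krein and A.~A. Nudelman, \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society, 1977.

\bibitem{potapov}
V.~P. Potapov, ``The multiplicative structure of $J$-contractive matrix functions,'' \emph{American Mathematical Society Translations, Series 2}, vol.~15, 1960.

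\bibitem{kautz}
W.~H. Kautz, ``Transient synthesis in the time domain,'' \emph{IRE Transactions on Circuit Theory}, vol.~1, 1954.

\bibitem{pisier}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{bansal}
N.~Bansal, ``On a generalization of iterated and randomized rounding,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2019.

\bibitem{newman}
D.~J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Mathematical Journal}, vol.~11, 1964.

\end{thebibliography}

\end{document}
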